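# Order-Tight Bounds on the Hash Independence Required by Spinal Codes over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of Spinal codes, from the original capacity theorem to recent bounds on the block error rate (BLER), assume that the hash function is pairwise independent. We show that this assumption does not guarantee reliable decoding. We then determine the order of the least $t$ for which *every* $t$-wise independent hash does guarantee it. Fix the segment length and the number of passes, at a rate below the mutual information of the constellation. Let $n$ be the message length and $v$ the spine length. The answer depends on the random number generator (RNG) that turns spine values into symbols. If the RNG is a random function independent of the hash, and both $v$ and the number of tail symbols grow faster than $\log n$, the answer is $\Theta(\log n)$. If the RNG is a fixed balanced map, $v$ lies between a large multiple of $\log n$ and $n/2$, and at least $v$ tail symbols are sent, the answer is $\Theta(v)$. Below these orders, some hash drives the BLER under maximum likelihood (ML) decoding to one. Both converses use an exactly $t$-wise independent hash that confines each spine to a set of $2^{O(t)}$ states, for every $t$ up to a constant fraction of $v$.

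**Index Terms.** Spinal codes, limited independence, block error rate, fading channels, ML decoding, girth.

## I. Introduction

### A. Background

Spinal codes [1], [2] are rateless codes built by iterating a hash function. The encoder absorbs the message $k$ bits at a time into a $v$-bit state, the *spine value*, and each state seeds an RNG that emits channel symbols. Part of their appeal is that they seem to need very little randomness. In [3], a pairwise independent hash is proposed as a replacement for Shannon's random codebook.

### B. Related Works and Motivations

Capacity theorems for the binary symmetric channel (BSC) and the AWGN channel are stated in [3]. Finite-length BLER bounds followed in [4], [5]. Li, Chen, Wu, Lee and Sun [6] unified such bounds over fading channels and showed that their bound is minimized by sending all extra symbols from the last spine value. The resulting error floor is studied in [7].

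The stated hypothesis on the hash in [3], [5], [6] is pairwise independence. The proofs, however, need the spines of two messages to be independent *as sequences* once the messages diverge. This is obtained by applying pairwise independence again at each step [3, Prop. 5], [6, App. E]. Every step uses the same function, and after two evaluations pairwise independence says nothing more. *We therefore ask how much independence the hash of a Spinal code really needs.*

To our knowledge this has not been studied, although the question is familiar for data structures. Linear probing needs exactly 5-wise independence [8], [9]. For cuckoo hashing, logarithmic independence suffices and 5-wise independence does not [10]. Lemire [11] bounds the independence of iterated string hashes, and Chen et al. [12] design a special hash family that can safely be iterated.

Closest to our construction are the $t$-wise independent random graphs of Alon and Nussboim [13], which contain unexpected subgraphs. We need a subgraph of size exponential in $t$, attached to a prescribed vertex. General methods for making an almost independent distribution exactly independent [14], [15] lose a factor $2^{\Theta(tv)}$ here, which is too much.

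### C. Main Results and Contributions

**Construction.** An explicit pairwise independent hash has BLER bounded away from zero on every channel, for any number of passes (Proposition 1). More generally, when $v$ is at least a large multiple of $kt$, there is a $t$-wise independent hash that with high probability leads every spine into a closed set of at most $2^{(k+1)t}$ states (Theorem 1).

**Ideal RNG.** We prove a finite-length BLER bound that holds for every $t$-wise independent hash (Theorem 2). When $v$ and the tail length grow faster than $\log n$, the required independence lies asymptotically between
$$\frac{\log n}{(k+1)\bar\rho_R}\qquad\text{and}\qquad \frac{3}{k}\Big(1+\frac1{\rho_R}\Big)\log n$$
(Theorem 3). The constants $\rho_R$ and $\bar\rho_R$ are defined in (2). They coincide for PSK under any fading law.

**Fixed RNG.** For any deterministic RNG and any fixed number of passes, a small multiple of $v$ is not enough independence. For a balanced RNG and a tail of at least $v$ symbols, a large multiple of $v$ gives BLER at most $n2^{-\Omega(v)}$ (Theorem 4). In this model a longer spine therefore needs *more* independence.

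These results concern what an independence hypothesis guarantees. They do not affect the bounds of [6] for a fully random hash with $v\to\infty$, and they do not show that any hash used in practice is weak.

Several tools are borrowed. They are the duality between limited independence and nonnegative polynomials [16], symmetrization and interpolation [17], Whitney's reduction to connected subgraph counts [18], and coincidence counting [19]. We also use the metric of sequential decoding [20] and the genie-aided converse for trellis codes [21].

### D. Notations

Logarithms are to base 2. We write $K=2^k$, $N=2^v$, $B=n/k$ and $\mathcal S=\{0,1\}^v$. Elements of $\mathcal S$ are *states*, elements of $\{0,1\}^k$ are *letters*, and a pair (state, letter) is a *position*. We write $\mathbb E[f;\mathcal A]$ for $\mathbb E[f\mathbf 1_{\mathcal A}]$, and $\sqcup$ for the disjoint union of graphs.

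## II. Preliminaries

### A. Encoding Process of Spinal Codes

The message $(m_1,\dots,m_B)$ consists of independent uniform letters. A hash $\mathcal H$, mapping positions to states, produces the spine
$$s_0=0,\qquad s_i=\mathcal H(s_{i-1},m_i).$$
An RNG $\mathsf g$ assigns to each state a stream of symbols from a constellation $\Psi$ of size $2^c$. The transmitter sends the first $L$ symbols of $\mathsf g(s_i)$ for $i<B$, and the first $M$ symbols of $\mathsf g(s_B)$. This is the tail transmission pattern of [6] with $L$ passes. The rate tends to $R=k/L$ when $M=o(n)$.

We consider two models of the RNG.

- An **ideal** RNG has i.i.d. uniform symbols across all states, independent of $\mathcal H$.
- A **fixed** RNG is a deterministic map. It is *balanced* if a uniform state makes its first $\lfloor v/c\rfloor$ symbols i.i.d. uniform. Reading off the bits of the state, as in [3], is balanced.

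A random $\mathcal H$ is *$t$-wise independent* if its values at any $t$ distinct positions are independent and uniform. Let $P_e$ be the BLER of ML decoding, averaged over the code, and put
$$P_e^*(t)=\sup\{P_e:\ \mathcal H\text{ is $t$-wise independent}\}.$$
This quantity is nonincreasing in $t$.

We view $\mathcal H$ as a directed graph with an edge $s\to\mathcal H(s,m)$ labelled $m$. The spine is then a random walk, and $P^d(s,z)$ denotes its $d$-step transition probability.

Suppose $\mathcal H$ is queried adaptively, with at most two states *marked* in advance. A query is *new* if its position has not been asked before. A new query is a *coincidence* if its answer is a marked state or an earlier answer.

**Lemma 1.** *The answers to $q\le t$ adaptive queries have the same law under every $t$-wise independent hash as under a fully random one. The probability of at least $r$ coincidences is at most $(2q^2/N)^r$.*

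*Proof.* Each transcript prescribes $\mathcal H$ on at most $t$ positions. Given the past, a new query is a coincidence with probability at most $2q/N$. ∎

### B. Channel Model

The receiver observes $y=(h,\,hx+\zeta)$. The fading coefficients $h$ are i.i.d. with finite second moment, and the noise $\zeta\sim\mathcal{CN}(0,\sigma^2)$ is i.i.d. and independent of the fading. Let $W(y|x)$ be the transition density. Theorems 2–4 use only that $W$ is memoryless and positive, so they also cover the BSC.

For a channel $V$ with uniform input $X$, let $I(V)$ be its mutual information and let $D(V)=\mathbb E_V\log\frac{V(Y|X)}{W(Y|X)}$. Put $C=I(W)$. For $\rho>0$ define
$$\imath_\rho(x;y)=\log\frac{W(y|x)^{1/(1+\rho)}}{2^{-c}\sum_{x'\in\Psi}W(y|x')^{1/(1+\rho)}},\qquad E_0(\rho)=-\log\mathbb E_W\,2^{-\rho\,\imath_\rho(X;Y)}. \tag{1}$$
This is Gallager's function. It is concave, with $E_0(0)=0$ and $E_0'(0)=C$ [20]. For $R<C$ set
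$$\rho_R=\sup\{\rho:E_0(\rho)>\rho R\}>0,\qquad \bar\rho_R=\inf_{V:\,I(V)<R}\frac{D(V)}{R-I(V)}. \tag{2}$$
Section VI shows that $\rho_R\le\bar\rho_R<\infty$.

## III. Hash Functions That Trap the Spine

### A. A Pairwise Independent Example

**Proposition 1.** *Let $v\ge k$ and $n\ge2k$. For every channel, every RNG, and all $L$ and $M$,*
$$P_e^*(2)\ge(1-2^{-v})\,\frac{K-1}{K^2}.$$

*Proof.* Regard states and letters as elements of $\mathbb F_{2^v}$. Take independent uniform elements $\alpha$ and $(\xi_s)_{s\in\mathcal S}$, and put
$$\mathcal H(0,m)=\xi_0+m\alpha,\qquad \mathcal H(s,m)=\xi_s+m(s+\xi_0)\quad(s\ne0).$$
Every value is uniform. If two positions have different states, one state $s$ is nonzero, and $\xi_s$ masks its value. If they have the same state $s$, their values are an invertible affine image of $(\xi_s,\xi_0)$, or of $(\xi_0,\alpha)$ when $s=0$. Hence $\mathcal H$ is pairwise independent.

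If $\xi_0\ne0$ and $m_1=0$, then $s_1=\xi_0$, so $s_2$ does not depend on $m_2$. The $K$ choices of $m_2$ then give the same codeword. ∎

For $k=2$ and $v=32$, the values simulated in [6], this lower bound is about $3/16$. The upper bound of [6, Thm. 3] tends to zero as $L$ grows, so it does not follow from pairwise independence alone.

### B. Main Result

A *$t$-trap* is a set of at most $(2K)^t$ states that no edge leaves and that contains no directed cycle of length at most $t$.

**Theorem 1 (Trapping Hash).** *Let $t,b\ge2$ be integers and let $v\ge520(k+b)t$. Let $\mathcal S_1,\mathcal S_2$ partition $\mathcal S\setminus\{0\}$, each with at least $2^{-b}N$ states. There is a $t$-wise independent hash such that, with probability at least $1-2^{-v/100}$, every word of $t+1$ letters leads from $0$ into a $t$-trap contained in $\mathcal S_1$.*

Planting a small closed set in a random function is easy. The difficulty is to keep the independence exact. We plant a graph of large girth, which $t$ queries cannot distinguish from a signed combination of forests. We then show that planting forests costs almost nothing.

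### C. Proof of Theorem 1

In this proof and in Appendices A and B, $\mathbb E$ and $\Pr$ refer to a fully random hash. Put $u=\lfloor v/40\rfloor$ and $U=2^u$, so that
$$N\ge U^{40},\qquad u\ge13(k+b)t. \tag{3}$$
Let $\mathcal P_t$ be the linear span of the functions of $\mathcal H$ that depend on at most $t$ positions.

**1) Reduction to an inequality.** Put $\Lambda=(1-2^{-v/100})^{-1}$. It suffices to find a law $\mathbb P$, supported on hashes with the required traps, such that
$$\mathbb E_{\mathbb P}f\le\Lambda\,\mathbb Ef\qquad\text{for all nonnegative }f\in\mathcal P_t. \tag{4}$$
Indeed, (4) makes the functional $f\mapsto(\Lambda\mathbb Ef-\mathbb E_{\mathbb P}f)/(\Lambda-1)$ at least $\min f$ on all of $\mathcal P_t$. By the separating hyperplane theorem, this functional is a convex combination of point evaluations. It is therefore the expectation under some law $\mathbb Q$. The mixture $\Lambda^{-1}\mathbb P+(1-\Lambda^{-1})\mathbb Q$ agrees with the fully random hash on $\mathcal P_t$, so it is $t$-wise independent.

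From now on, fix a nonnegative $f\in\mathcal P_t$.

**2) Patterns.** A *pattern* is a finite directed graph without isolated vertices. Its edges are labelled by letters, with at most one out-edge of each label at each vertex. It may have one *root*, and every other vertex has colour 1 or 2. A *slot* is a pair (head, label) of an edge.

We write $|G|$ for the number of edges of $G$. We write $\mathrm{sub}(J,G)$ for the number of edge subsets of $G$ isomorphic to $J$, where isomorphisms preserve directions, labels, colours and the root.

A *placement* $\varphi$ is an injection of the vertices into $\mathcal S$ that sends the root to $0$ and colour $i$ into $\mathcal S_i$. The law $\mathbb P_G$ chooses a uniform placement, and then a uniform $\mathcal H$ containing $\varphi(G)$. Put $\Phi(G)=\mathbb E_{\mathbb P_G}f\ge0$. Every pattern below has at most $U^4$ vertices, so placements exist.

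The following lemma is proved in Appendix A.

**Lemma 2.** *The value $\Phi(G)$ is determined by the numbers $\mathrm{sub}(J,G)$ for connected $J$ with $|J|\le t$. If $F$ has no root and $\ell F$ denotes $\ell$ disjoint copies of $F$, then $\Phi(G\sqcup\ell F)$ is a polynomial in $\ell$ of degree at most $t$.*

**3) The planted pattern.** Erdős and Sachs [22] proved that for $d\ge2$ and $g\ge3$ there is a $d$-regular graph of girth at least $g$ with at most $4\sum_{i=1}^{g-2}(d-1)^i$ vertices. Taking $d=2K$ and $g=t+1$ gives a graph $\Gamma$ with at most $4(2K)^{t-1}\le(2K)^t$ vertices.

By Petersen's theorem, a $2K$-regular graph splits into $K$ two-factors. Orient the cycles of each two-factor and give each two-factor its own letter. Every vertex of $\Gamma$ now has one in-edge and one out-edge of each label.

Take the complete rooted $K$-ary out-tree of depth $t+1$. Identify each leaf with one vertex of its own copy of $\Gamma$, and give these copies colour 1. Let $\omega$ be any colouring of the vertices at depths $1,\dots,t$. Call the resulting pattern $G_\omega$, and call its top tree of depth $t$ $T_\omega$. Every hash in the support of $\mathbb P_{G_\omega}$ has the required traps.

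Let $\mathcal A_\omega$ be the event that $\mathcal H$ contains a placement of $T_\omega$. Such a placement is unique. Put $p_\omega=\Pr(\mathcal A_\omega)$. The events $\mathcal A_\omega$ are disjoint, and one of them occurs unless exploring $\mathcal H$ from $0$ to depth $t$ produces a coincidence. Hence
$$\sum_\omega p_\omega\ge1-8K^{2t}/N\ge1-1/U. \tag{5}$$
We take $\mathbb P$ proportional to $\sum_\omega p_\omega\mathbb P_{G_\omega}$.

**4) Replacing the pattern by forests.** A *small tree* is an unrooted tree pattern with at most $t$ edges and at most two edges in each slot.

Let $\mathcal C$ be the set of connected subpatterns of $G_\omega$ that have at most $t$ edges and are not contained in $T_\omega$. Its members contain no cycle and cannot reach the root, so they are small trees. Each is traced by a walk of length $2t$ that ignores directions. Thus
$$|\mathcal C|\le(2K)^{2t+1}(2K+1)^{2t}\le K^{11t}.$$

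For every $T\in\mathcal C$ and every edge subset $T'\subseteq T$, take a separate copy of $T'$. Put it in a forest $F^+$ if $|T|-|T'|$ is even, and in a forest $F^-$ otherwise. Each of $F^\pm$ consists of at most $K^{11t}2^tt\le U$ small trees. For connected $J$ with $1\le|J|\le t$, inclusion–exclusion gives
$$\mathrm{sub}(J,F^+)-\mathrm{sub}(J,F^-)=\#\{T\in\mathcal C:T\cong J\}=\mathrm{sub}(J,G_\omega)-\mathrm{sub}(J,T_\omega).$$
By Lemma 2, the polynomial $\pi(\ell)=\Phi(G_\omega\sqcup\ell F^-)$ therefore satisfies
$$\pi(\ell)=\Phi\big(T_\omega\sqcup F^+\sqcup(\ell-1)F^-\big),\qquad 1\le\ell\le1+tU. \tag{6}$$

We want $\pi(0)$, so we interpolate at the nodes $1+iU$ for $0\le i\le t$. The Lagrange coefficients at $0$ satisfy
$$|\lambda_0|=\prod_{l=1}^t\Big(1+\frac1{lU}\Big),\qquad|\lambda_i|=\frac{|\lambda_0|}{1+iU}\binom ti.$$
Their absolute values sum to at most $e^{t/U}(1+2^t/U)\le\exp(U^{-1/2})$. Hence
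$$\Phi(G_\omega)\le\exp(U^{-1/2})\max_{0\le i\le t}\pi(1+iU). \tag{7}$$

**5) Bounding the forests.** The next lemma is proved in Appendix B.

**Lemma 3.** *There is a function $\Xi(\mathcal H)\ge0$ with $\mathbb E[f\Xi]\le(e^{1/U}+1/U)\,\mathbb Ef$ that has the following property. For every $\omega$, and every disjoint union $F$ of $T_\omega$ and at most $U^3$ small trees,*
$$p_\omega\Phi(F)\le(1-1/U)^{-2}\,\mathbb E[f\Xi;\mathcal A_\omega].$$

The forests in (6) contain at most $(1+tU)U\le U^3$ small trees. Apply Lemma 3 in (7), sum over $\omega$, and use (5). This gives
$$\mathbb E_{\mathbb P}f\le\exp(U^{-1/2})\,\frac{e^{1/U}+1/U}{(1-1/U)^3}\,\mathbb Ef\le\exp(2U^{-1/2})\,\mathbb Ef.$$
Since $2U^{-1/2}\le2^{3/2-v/80}\le2^{-v/100}$, inequality (4) follows. ∎

## IV. Required Independence with an Ideal RNG

### A. Main Results

Choose $\rho>0$ with $\Delta=E_0(\rho)-\rho R>0$. For an integer window length $w\ge1$, put
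$$\theta=\frac{\Delta wL}{1+\rho}.$$

**Theorem 2 (Finite-Length Bound).** *Let the RNG be ideal, let $3\le t\le v/(2k)$, and let $M\ge wL$. Then*
$$P_e^*(t)\le v^42^{-v/2}+\frac nk\Big(17Kw^2t^2\,K^{-\frac{\rho}{1+\rho}\lfloor t/3\rfloor}+2^{1-\theta}\Big). \tag{8}$$

**Theorem 3 (Logarithmic Threshold).** *Fix the channel, $\Psi$, $k$ and $L$ with $R<C$, and let the RNG be ideal. Let $n\to\infty$ with $v/\log n\to\infty$ and $M/\log n\to\infty$. Put $t=\lfloor\kappa\log n\rfloor$ for a constant $\kappa>0$.*

*(i) If $\kappa>\frac3k\big(1+\frac1{\rho_R}\big)$, then $P_e^*(t)\to0$.*

*(ii) If $\kappa<\frac1{(k+1)\bar\rho_R}$, then $P_e^*(t)\to1$.*

*Remark 1.* By monotonicity, $P_e^*(t)\to1$ in this regime for every constant $t$, however large $v$ is.

The obstacle in Theorem 2 is that a late spine value depends on far more than $t$ evaluations of the hash. We therefore need a property that holds at all states simultaneously. The next lemma, proved in Appendix C, supplies it.

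**Lemma 4.** *Let $j\ge1$ satisfy $3j\le t$ and $6jk\le v$. Let $\mathcal G_j$ be the event that $P^d(s,z)\le2K^{-j}$ for all states $s,z$ and all $d\ge j$. Every $t$-wise independent hash satisfies $\Pr(\mathcal G_j)\ge1-v^42^{-v/2}$.*

### B. Proof of Theorem 2

**1) A sliding-window decoder.** Since ML decoding is optimal, we may analyse any other decoder. Ours decides one letter per step and uses only the first $wL$ symbols of $s_B$.

At step $a$, put $a'=\min\{a+w-1,B\}$. A *candidate* is a continuation $(m'_a,\dots,m'_{a'})$ of the letters already decided. Its score $\Sigma_i$ is the sum of $\imath_\rho$ over its symbols at spine indices $a,\dots,i$, minus $k(i-a+1)$. In particular $\Sigma_{a-1}=0$. For a parameter $A\ge0$, the candidate *passes* if
$$\Sigma_i\ge-A\quad(a\le i<a')\qquad\text{and}\qquad\Sigma_{a'}\ge\theta.$$
The decoder outputs the first letter of a passing candidate.

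Suppose step $a$ starts from the true state $s_{a-1}$. Call a candidate *wrong* if $m'_a\ne m_a$. Let $\mathcal E_a$ be the event that the true candidate does not pass or that some wrong candidate passes. A block error implies $\bigcup_a\mathcal E_a$.

We use two elementary estimates. First, if the symbols of the true candidate are i.i.d. uniform, then
$$\Pr(\text{the true candidate does not pass})\le2^{-\rho A}+2^{-\theta}. \tag{9}$$
The first term is the maximal inequality for the supermartingale $(2^{-\rho\Sigma_i})_{i<a'}$. For the second, the window contains $n'\ge wL$ symbols and at most $Rn'$ message bits. Markov's inequality then gives $\Pr(\Sigma_{a'}<\theta)\le2^{\rho\theta-\Delta n'}\le2^{-\theta}$.

Second, suppose a candidate's symbols at indices $a,\dots,i$ are i.i.d. uniform and independent of the outputs in the window. Since $2^{\imath_\rho(x;y)}$ averages to one over $x$,
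$$\Pr(\Sigma_i\ge\tau)\le K^{-(i-a+1)}2^{-\tau}\qquad\text{for every }\tau. \tag{10}$$

**2) Repeated states.** Fix $\mathcal H$. Draw the message and an independent uniform candidate, with states $s'_a,\dots,s'_{a'}$. Let $\mu_a(\mathcal H)$ be the probability that the candidate is wrong and that the list
$$s_a,\dots,s_{a'},\ s'_a,\dots,s'_{a'}$$
contains a repeat. The true states alone contain a repeat with probability at most $2\mu_a$. When they do not, (9) applies.

Now fix the message. *Stop* a wrong candidate at the first index $i$ with
$$s'_i\in\{s_a,\dots,s_{a'}\}\cup\{s'_a,\dots,s'_{i-1}\}.$$
Because the RNG is ideal, (10) applies at all indices before the stop. The candidates that never stop therefore contribute at most $2^{-\theta}$ in total.

A candidate stopped at $i$ can pass only if $\Sigma_{i-1}\ge-A$. This event depends only on its stopped prefix, and has probability at most $K2^A\cdot K^{-(i-a+1)}$. Summed over the stopped prefixes, the weights $K^{-(i-a+1)}$ give the probability that a uniform candidate is wrong and stops. Averaging over the message yields
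$$\Pr(\mathcal E_a\mid\mathcal H)\le(K+2)2^A\mu_a+2^{-\rho A}+2^{1-\theta}. \tag{11}$$

**3) Averaging over the hash.** Put $j=\lfloor t/3\rfloor$ and $\beta=2K^{-j}$. The list has at most $2w^2$ pairs of entries.

Equality of a given pair implies an event of the following form. A uniform word of some length $i$ leads from $0$ to a state $s$. Two further independent uniform words, of lengths $d\le d'$ with $d'\ge1$, then lead from $s$ to the same state. Either $d=0$ or the two words have different first letters, so following them must produce a coincidence. There are three cases.

- If $d'\ge j$, the event has probability at most $\beta$ for every $\mathcal H\in\mathcal G_j$.
- If $d'<j\le i$, then on $\mathcal G_j$ each value of $s$ has probability at most $\beta$. For fixed $s$, Lemma 1 bounds the probability of a coincidence by $2t^2/N$. Summing over $s$ gives $2t^2\beta$.
- If $d'<j$ and $i<j$, fewer than $3j\le t$ queries are involved in all. Lemma 1 gives $2t^2/N\le2t^2\beta$.

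Thus $\mathbb E[\mu_a;\mathcal G_j]\le8w^2t^2K^{-j}$. Take $2^A=K^{j/(1+\rho)}$ in (11), sum over $a$, and add the failure probability from Lemma 4. This proves (8). ∎

### C. Proof of Theorem 3

For (i), choose $\rho<\rho_R$ with $\kappa k\rho>3(1+\rho)$. Take $w=\lceil2(1+\rho)\log n/(\Delta L)\rceil$. Every term of (8) then tends to zero.

For (ii), choose a channel $V$ and a constant $\delta>0$ such that, with $I=I(V)$ and $D=D(V)$,
$$\kappa(k+1)(D+\delta)<R-I-2\delta. \tag{12}$$
Use the hash of Theorem 1 with $b=2$ and $|\mathcal S_1|=N/2$. Fix a realization that has the traps. All estimates below are uniform in this realization. Put
$$w=\Big\lceil\frac{(k+1)t}{L(R-I-2\delta)}\Big\rceil\ge t,\qquad \eta=\tfrac12\,2^{-wL(D+\delta)}.$$

**1) One window.** Let $s$ lie in a trap. Send a uniform word of $w$ letters starting from $s$, and tell the decoder the initial and final states. Given the RNG, call $s$ *hard* if every decoder for this experiment errs with probability at least $\eta$. We claim that each such $s$ is hard with probability $1-o(1)$, uniformly in $s$.

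Run the experiment over $V$, and put $\bar V(y)=2^{-c}\sum_xV(y|x)$. Let $\mathcal F$ be the event that the $wL$ input–output pairs satisfy
$$\sum\log\frac{V(y|x)}{\bar V(y)}\le wL(I+\delta),\qquad\sum\log\frac{V(y|x)}{W(y|x)}\le wL(D+\delta).$$
Cut the window into blocks of between $\lfloor t/2\rfloor$ and $t$ states. A trap has no short directed cycles, so the states within a block are distinct. Averaged over the RNG, the pairs within a block are therefore i.i.d.

The law of large numbers in $L^1$, applied to each block, gives $\Pr_V(\mathcal F)\to1$. Hence, with probability $1-o(1)$, the RNG satisfies $\Pr_V(\mathcal F\mid\mathsf g)\ge3/4$.

Fix such an RNG and any decoder. For each output sequence, at most one word per final state is decoded correctly. There are at most $(2K)^t$ final states, so
$$\Pr\nolimits_V(\text{correct},\mathcal F)\le K^{-w}\,2^{wL(I+\delta)}(2K)^t\le2^{-wL\delta}.$$
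Thus $\Pr_V(\text{error},\mathcal F)\ge1/2$ for large $n$. The second inequality defining $\mathcal F$ now gives $\Pr_W(\text{error})\ge\eta$, which proves the claim.

**2) Many windows.** After index $t+1$, take $B'=\lfloor(B-t-2)/w\rfloor$ consecutive windows. Reveal the states at their boundaries and all letters outside them. The posterior then factors over the windows, so the optimal decoder treats them separately.

Given the earlier windows, a window that starts at a hard state is decoded incorrectly with probability at least $\eta$. Let $n_i$ be the number of hard starts among the first $i$ windows. Then
$$\mathbf 1\{\text{the first $i$ windows are correct}\}\,(1-\eta)^{-n_i}$$
is a supermartingale. The spine is independent of the RNG, so the claim and Markov's inequality give $\Pr(n_{B'}<B'/2)=o(1)$. Therefore
$$1-P_e\le(1-\eta)^{B'/2}+o(1).$$
By (12), $B'\eta\to\infty$, and so $P_e\to1$. ∎

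## V. Required Independence with a Fixed RNG

### A. Main Result

A deployed RNG is a deterministic program. The hash can then steer the spine towards states on which that program behaves badly.

**Theorem 4 (Linear Threshold).** *Fix the channel, $\Psi$, $k$ and $L$.*

*(i) For every fixed RNG, every $M$, and every $t$ with $2\le t\le\frac{v}{520(k+cL+1)}$,*
$$P_e^*(t)\ge1-2^{-v/100}-2^{v-n}.$$

*(ii) If $R<C$, there are positive constants $\kappa_0,\gamma,v_0$ such that, for every balanced RNG,*
$$P_e^*(t)\le n2^{-\gamma v}\qquad\text{whenever } v\ge v_0,\ M\ge v\text{ and }t\ge\kappa_0v.$$

*For a balanced RNG with $R<C$, $M\ge v$ and $(2/\gamma)\log n\le v\le n/2$, the required independence is therefore $\Theta(v)$.*

*Remark 2.* The proof of (i) produces a code that has at most $2^v$ distinct codewords with high probability. In [3, Thm. 1], $v=O(\log n)$ and $L$ is constant, yet all but $O(\log n)$ message bits are to be recovered. That conclusion therefore fails for some pairwise independent hash.

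Part (ii) gives a replacement. Take $v$ to be a large multiple of $\log n$ and $M=v$. Let $\mathcal H$ be a uniform polynomial of degree less than $\lceil\kappa_0v\rceil$ over $\mathbb F_{2^{v+k}}$, with its output truncated to $v$ bits. The code then uses $O(\log^2n)$ random bits, and the decoder below runs in polynomial time.

### B. Proof of Theorem 4

**1) Part (i).** At least $2^{-cL}N$ states share the same first $L$ symbols. Let $\mathcal S_1$ consist of $2^{-cL-1}N$ of them, all nonzero, and apply Theorem 1 with $b=cL+1$.

When the traps are present, all of $s_{t+1},\dots,s_{B-1}$ emit that same block. The codeword is then determined by the first $t+1$ letters and by $s_B$. There are thus at most $K^{t+1}(2K)^t\le2^v$ codewords, and decoding succeeds with probability at most $2^{v-n}$.

**2) Part (ii).** With more independence, the walk becomes nearly uniform from every starting state. The following lemma is proved in Appendix D.

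**Lemma 5.** *Fix an integer $r\ge2$. Let $j=\lfloor v/(6k)\rfloor$ and $t\ge7rj$. For all large $v$, every $t$-wise independent hash satisfies*
$$\max_{s,z}P^{7j}(s,z)\le N^{-1+4/r}$$
*with probability at least $1-2v^42^{-v/2}$.*

Use the decoder of Section IV-B with any $\rho<\rho_R$, with $A=\infty$, and with $w=\lfloor v/(2kcL)\rfloor$. Then $K^w\le\sqrt N$ and $wL\le v/c$. Suppose $t\ge2rv$, where $r\ge2$ is chosen below.

Given $\mathcal H$ and $s_{a-1}=s$, let $\epsilon_a(s)$ be the probability that the true candidate does not pass, plus the expected number of wrong candidates that pass. For fixed true letters this is a sum of at most $K^w$ terms. Each term is determined by at most $2w$ adaptive queries.

By Lemma 1, the states in each term can be coupled with i.i.d. uniform states so that they agree unless a coincidence occurs. For i.i.d. uniform states, balance makes (9) and (10) applicable. Hence, for every $s$,
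$$\mathbb E\,\epsilon_a(s)\le\bar\epsilon:=2^{1-\theta}+2K^w(7j+2w)^2/N.$$
There is a constant $\gamma>0$, independent of $r$, such that $\bar\epsilon\le N^{-3\gamma}$ for large $v$. We may take $\gamma<1/2$. Choose $r\ge4/\gamma$.

If $a\le7j$, the same coupling can include the $a-1$ queries that lead from $0$ to $s_{a-1}$, because $7j+2w\le t$. This gives $\Pr(\mathcal E_a)\le\bar\epsilon$.

If $a>7j$, then on the event of Lemma 5 each value of $s_{a-1}$ has probability at most $N^{-1+4/r}$. On that event, step $a$ contributes at most
$$N^{-1+4/r}\sum_s\mathbb E\,\epsilon_a(s)\le N^{-2\gamma}.$$
Altogether, $P_e\le2v^42^{-v/2}+nN^{-2\gamma}\le n2^{-\gamma v}$ for large $v$. ∎

## VI. Case Studies and Explicit Bounds

This section evaluates the constants of Theorem 3, under the hypotheses of that theorem.

### A. General Constellations

For every channel $V$, Jensen's inequality and then Gibbs' inequality give
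$$E_0(\rho)\le D(V)+\rho\,\mathbb E_V\imath_\rho\le D(V)+\rho I(V).$$
Hence $\rho_R\le\bar\rho_R$.

Now let $V$ output $(h,\zeta)$ regardless of its input. Then $I(V)=0$ and $D(V)=\mathrm{SNR}\cdot\log e$, where $\mathrm{SNR}=\mathbb E|hX|^2/\sigma^2$. So $\bar\rho_R$ is finite, and Theorem 3(ii) applies whenever
$$\kappa<\frac{R}{(k+1)\,\mathrm{SNR}\,\log e}.$$

In the other direction, the cutoff rate is
$$R_0=E_0(1)=-\log\Big(2^{-2c}\sum_{x,x'\in\Psi}\mathbb E\,e^{-|h(x-x')|^2/(4\sigma^2)}\Big).$$
The expectation is evaluated in closed form in [6] for Rayleigh, Nakagami-$m$ and Rician fading. If $R<R_0$, then $\rho_R>1$, so $\lfloor(6/k)\log n\rfloor$-wise independence suffices.

### B. PSK Constellations

**Corollary 1.** *For PSK under any fading law, $\bar\rho_R=\rho_R$. For $R_0\le R<C$, the two constants in Theorem 3 differ by the factor $3(1+1/k)(1+\rho_R)\le12$.*

*Proof.* Put $\rho=\rho_R$. By continuity, $E_0(\rho)=\rho R$. Define
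$$V(y|x)=W(y|x)\,2^{E_0(\rho)-\rho\,\imath_\rho(x;y)}.$$
Rotational symmetry makes the total mass of $V(\cdot|x)$ independent of $x$, and by (1) that mass is one.

As a function of $x$, $V$ is proportional to $W^{1/(1+\rho)}$. So $\imath_\rho$ is the information density of $V$, and $D(V)=\rho\,(R-I(V))$. If $D(V)=0$, then $V=W$ and $R=C$, which is excluded. Hence $I(V)<R$ and $\bar\rho_R\le\rho$.

Finally, concavity of $E_0$ gives $\rho_R\le1$ when $R\ge R_0$. ∎

## VII. Conclusion

Pairwise independence of the hash does not make a Spinal code reliable. In the regimes of Theorems 3 and 4, the independence that guarantees reliability is $\Theta(\log n)$ with an ideal RNG and $\Theta(v)$ with a fixed balanced RNG.

The leading constants remain open. The constant 520 in Theorem 1 is not optimized, so at $v=32$ our only negative result is Proposition 1. The trapping hash comes from a separation argument, and it would be interesting to find one that can be evaluated efficiently.

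## Appendix A: Proof of Lemma 2

For an edge $s\to z$ labelled $m$, put $\chi_{(s,m,z)}=N\,\mathbf 1\{\mathcal H(s,m)=z\}-1$. Given $\varphi$, the planted law has density $\prod_{\mathsf e\in G}(1+\chi_{\varphi(\mathsf e)})$.

Expand this product. The functions $\chi$ have mean zero and involve distinct positions, so a product of more than $t$ of them is orthogonal to $\mathcal P_t$. A uniform placement of $G$ restricts to a uniform placement of each subpattern. Therefore
$$\Phi(G)=\sum_{|J|\le t}\hat f(J)\,\mathrm{sub}(J,G), \tag{13}$$
where the sum is over isomorphism types and $\hat f(J)$ does not depend on $G$.

Let $J$ have components $J_1,\dots,J_r$. The product $\prod_i\mathrm{sub}(J_i,G)$ counts tuples of copies, which we classify by their union. If the copies are vertex-disjoint, the union is isomorphic to $J$. Otherwise it has fewer than $r$ components and at most $t$ edges. The multiplicity of each type of union does not depend on $G$, and it is positive for $J$. Induction on $r$ proves the first claim.

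A subpattern with at most $t$ edges meets at most $t$ of the $\ell$ copies of $F$. So $\mathrm{sub}(J,G\sqcup\ell F)$ is a linear combination of the binomials $\binom\ell i$ with $i\le t$. Together with (13), this proves the second claim. ∎

## Appendix B: Proof of Lemma 3

Counts of trees in a random function have heavy tails, caused by states of large in-degree. We first show that such states can be ignored.

Let $T$ be a small tree with $\varphi(T)\subseteq\mathcal H$. A position $(s,m)$ *hits* this placement if $(\mathcal H(s,m),m)$ is the image of a slot of $T$. The placement is *light* if at most $5u$ positions hit it. Write $F=T_\omega\sqcup T_1\sqcup\dots\sqcup T_q$ with $q\le U^3$.

**1) Discarding placements that are not light.** Fix a placement $\varphi$ of $F$ and an index $i$. Let $\mathbb E'$ and $\Pr'$ denote conditioning on $\varphi(F)\subseteq\mathcal H$.

At most $t$ planted positions hit $\varphi(T_i)$. The other positions $p$ hit it independently, with odds $o_p$ satisfying $\sum_po_p\le t/(1-t/N)\le2t$. Let $\mathcal D$ be the set of those other positions that hit. For each possible value $S$ of $\mathcal D$, put $\psi(S)=\mathbb E'[f\mid\mathcal D=S]\ge0$.

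The function $\psi$ is a multilinear polynomial of degree at most $t$ in the indicator vector of $S$. Möbius inversion therefore gives
$$\psi(S)=\sum_{\substack{S_1\subseteq S\\|S_1|\le t}}\ \sum_{S_0\subseteq S_1}(-1)^{|S_1\setminus S_0|}\psi(S_0)\le\sum_{\substack{S_0\subseteq S\\|S_0|\le t}}2^{|S\setminus S_0|}\,\psi(S_0).$$
Also, $\Pr'(\mathcal D=S)=\Pr'(\mathcal D=S_0)\prod_{p\in S\setminus S_0}o_p$. Consequently
$$\begin{aligned}\mathbb E'\big[f;|\mathcal D|>5u-t\big]&\le\mathbb E'f\sum_{|S'|>5u-2t}\ \prod_{p\in S'}2o_p\\&\le2^{2t-5u}\prod_p(1+4o_p)\,\mathbb E'f\le2^{14t-5u}\,\mathbb E'f\le U^{-4}\,\mathbb E'f.\end{aligned}$$
Summing over $i$ gives
$$(1-1/U)\,\mathbb E'f\le\mathbb E'\big[f;\ \varphi\text{ is light on each of }T_1,\dots,T_q\big]. \tag{14}$$

**2) Passing to counts.** Let $Z_T(\mathcal H)$ be the number of light placements of $T$ contained in $\mathcal H$. For any pattern $J$, let $\nu_J$ be $N^{-|J|}$ times the product, over its non-root vertices, of the sizes of their colour classes. Then $\mathbb EZ_T\le\nu_T$ and $p_\omega\le\nu_{T_\omega}$. By (3), every small tree has $\nu_T\ge2^{-b(t+1)}N\ge N/U$.

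The pattern $F$ has at most $U^4$ vertices. Its number of placements is therefore at least
$$(1-2^bU^8/N)\,N^{|F|}\nu_F\ge(1-1/U)\,N^{|F|}\,\nu_{T_\omega}\prod_i\nu_{T_i}.$$
At most $\mathbf 1_{\mathcal A_\omega}\prod_iZ_{T_i}$ of these placements lie in $\mathcal H$ and are light on every $T_i$. Averaging (14) over $\varphi$ yields
$$p_\omega\Phi(F)\le(1-1/U)^{-2}\,\mathbb E\Big[f\prod_{i=1}^q\frac{Z_{T_i}}{\nu_{T_i}};\ \mathcal A_\omega\Big].$$
We accordingly define
$$\Xi=\max\Big\{1,\ \max_T\frac{Z_T}{\nu_T}\Big\}^{U^3},$$
where $T$ ranges over all types of small trees. There are at most $4(16K)^t\le U$ such types. It remains to bound $\mathbb E[f\Xi]$.

**3) Concentration.** We claim that at most $U^{10}$ light placements of $T$ send a given vertex to a given state. Explore $T$ from that vertex. Crossing an edge forwards determines the next state. Crossing it backwards requires a choice among the positions that hit its slot, and we record the rank of that choice.

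Each slot carries at most two edges, so for a light placement the ranks sum to at most $10u$. There are at most $2^{10u}$ sequences of positive integers of a given length with such a sum. This proves the claim.

It follows that $Z_T\le NU^{10}$, and hence $\Xi\le U^{11U^3}\le e^{U^4}$. Changing one value of $\mathcal H$ from $z$ to $z'$ affects only placements whose image contains $z$ or $z'$. So it changes $Z_T$ by at most $2(t+1)U^{10}\le U^{11}$.

McDiarmid's inequality [23] bounds the probability of exceeding the mean by $\lambda$ by $\exp(-2\lambda^2/\sum_pc_p^2)$, when changing coordinate $p$ changes the function by at most $c_p$. With $KN$ coordinates and $\lambda=NU^{-5}$, it gives
$$\Pr\big(Z_T>(1+U^{-4})\nu_T\big)\le\exp\Big(-\frac{2N}{KU^{32}}\Big)\le e^{-U^7}.$$
Thus $\Xi\le e^{1/U}$ outside an event of probability at most $Ue^{-U^7}$.

Finally, the Walsh expansion of $f$ has at most $(KN^2)^t\le e^U$ terms. Since $f\ge0$, each coefficient has modulus at most $\mathbb Ef$. Hence $\max f\le e^U\,\mathbb Ef$, and
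$$\mathbb E[f\Xi]\le\big(e^{1/U}+Ue^{U+U^4-U^7}\big)\,\mathbb Ef\le(e^{1/U}+1/U)\,\mathbb Ef.\qquad∎$$

## Appendix C: Proof of Lemma 4

Mark a state $s$ and follow three distinct words of length $j$ from it. If at most one coincidence occurs, the explored graph has at most one undirected cycle.

In such a graph, consider a directed walk from $s$ to a state $z$. It cannot return across a bridge, so it crosses exactly the bridges that separate $s$ from $z$, once each. On the cycle it keeps one sense of rotation. The walk is therefore determined by its endpoints, its length and that sense. In particular, the three words cannot all end at the same state.

By Lemma 1, the probability that some state has three distinct words of length $j$ with a common endpoint is at most
$$N\,K^{3j}\,(18j^2/N)^2\le v^42^{-v/2}.$$
Outside this event, $P^j(s,z)\le2K^{-j}$ for all $s$ and $z$. For $d>j$, $P^d(s,z)$ is an average of values $P^j(\cdot,z)$, so it obeys the same bound. ∎

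## Appendix D: Proof of Lemma 5

Put $q=7rj$ and fix states $s,z$. Call an ordered $r$-tuple of words of length $7j$ *fresh* if each word leads from $s$ to $z$ and uses a position that no earlier word uses. Let $\phi(s,z)$ be the fraction of tuples that are fresh.

We first bound $\phi$ from below on $\mathcal G_j$. The earlier words visit at most $q$ states. A further word that uses only their positions must be at one of these states at each of the times $j,2j,\dots,7j$. For a uniform word and large $v$, this has probability at most
$$(2qK^{-j})^7\le(2qK)^7N^{-7/6}\le1/N.$$
Choosing the words one at a time gives
$$\phi(s,z)\ge\max\{0,\ P^{7j}(s,z)-1/N\}^r. \tag{15}$$

We next bound $\mathbb E\phi$ from above. Mark $s$ and $z$, and follow a fresh tuple in order. Consider the last new query of any one word. If it is the word's final step, its answer is $z$. Otherwise the next query is not new, so the answer is a state that had already been seen. In both cases the query is a coincidence.

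A fresh tuple therefore has at least $r$ coincidences, and Lemma 1 gives $\mathbb E\phi(s,z)\le(2q^2/N)^r$. By Markov's inequality and a union bound, with probability at least $1-1/N$ all pairs satisfy $\phi(s,z)\le N^3(2q^2/N)^r$. On the intersection of this event with $\mathcal G_j$, (15) gives
$$P^{7j}(s,z)\le1/N+2q^2N^{-1+3/r}\le N^{-1+4/r}$$
for large $v$. Lemma 4 completes the proof. ∎
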